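# Orientation selectivity properties for arbitrary linear receptive fields: An isoperimetric bound in terms of the elongation of the subregions

Claude

*Autonomous unpublished manuscript*

**Abstract** The known relations between the orientation selectivity and the elongation of visual receptive fields have been computed within parametric models. This paper proves relations that need no such model. We measure selectivity by the peak-to-mean ratio $S$ of the squared linear response to sine waves, with the frequency optimized for each orientation.

The main result is an isoperimetric inequality. For every smooth, integrable receptive field that vanishes at infinity, $S$ is at most an absolute constant times the total elongation of the ON and OFF subregions. This is the sum of their values of perimeter$^2/(4\pi\cdot$area$)$, maximized over the contour levels. The linear growth is optimal, and a stable form of the inequality covers all integrable receptive fields.

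Two classes admit sharper results. (i) For convex subregions placed side by side and parallel to the preferred grating, $S\le 1+\frac98\,\alpha/\eta$, where $\alpha$ is their mean aspect ratio and $\eta$ is the peak response divided by the total absolute weight. The constant $9/8$ is best possible, and a converse holds if the orthogonal orientation gives no response. (ii) For any weighted sum of $N$ Gaussians with a common shape of axis ratio $\kappa$, but arbitrary sizes and positions, $S\le\pi\kappa(2N-1)$. Two parallel rows of inputs, as proposed by Hubel and Wiesel, attain this order.

**Keywords** Receptive field · Orientation selectivity · Elongation · Isoperimetric inequality · Simple cell · Complex cell

## 1 Introduction

It is much easier to record the orientation selectivity curve of a visual neuron than to reconstruct its receptive field. One would therefore like to know what the curve reveals about the shape of the field.

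Lindeberg (2023) answered this question for the affine Gaussian derivative model. When the frequency of the probing sine wave is optimized for each orientation, the curve depends only on the order of differentiation and on the elongation $\kappa$ of the kernel. In a companion paper (Lindeberg 2024), he used this link to interpret the variability in tuning in the primary visual cortex as a variability in elongation.

That inference is conditional on the model. Lindeberg (2023) found that the affine Gabor model already has a second parameter that sharpens the tuning. A real receptive field has infinitely many degrees of freedom, and one could fear that some of them produce sharp tuning with no trace in its geometry.

The purpose of this article is to show that this cannot happen. We keep Lindeberg's probing method and obtain three results about the linear response.

(i) **Arbitrary receptive fields.** Sharp tuning requires subregions that are elongated or numerous, and these two resources enter only through the sum of the elongations (Theorem 1). We assume nothing about convexity, symmetry, separability or the arrangement of the subregions. The conclusion survives any modification of the field that is small in total weight compared to the peak response.

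(ii) **Receptive fields with side-by-side subregions.** For the classical layout of a simple cell, the number of subregions drops out. The selectivity is bounded in terms of their mean aspect ratio and of how efficiently gratings drive the cell, with the best possible constant (Theorem 2). For cells that do not respond to the orthogonal orientation, there is also a lower bound.

(iii) **Receptive fields pooled from Gaussian inputs.** Overlapping inputs can cancel almost completely, as they do in a derivative. For Gaussian inputs of a common shape, no such cancellation makes the selectivity grow faster than linearly in their number (Theorem 3).

All three upper bounds have the optimal order of growth (Theorem 4).

### 1.1 Structure of this article

Section 2 reviews related work, and Section 3 defines the measures of selectivity and elongation. Sections 4–6 treat the three classes of receptive fields, each with a derivation followed by a statement of the result. Section 7 constructs fields that attain the bounds, and Section 8 expresses the results in terms of the resultant. Section 9 discusses consequences and limitations. The Appendix contains a count of sign changes.

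## 2 Related work

Hubel and Wiesel (1962) explained orientation selectivity by the convergence of aligned centre-surround inputs, which are commonly modelled as differences of Gaussians (Rodieck 1965). Gardner et al. (1999) and Lampl et al. (2001) compared measured tuning with linear predictions from receptive field maps. Ringach et al. (2002) and Goris et al. (2015) studied its diversity.

Relations between the size of a linear receptive field and its tuning were given by Kulikowski et al. (1982) and Daugman (1985). Daugman also related the orientation bandwidth of a Gabor filter to its aspect ratio, and Barbieri et al. (2014) used an angular uncertainty principle to bound the shape index of Gabor profiles. Uncertainty relations bound each dimension of a field from below, so they do not by themselves constrain a ratio of dimensions.

The closest results are the closed-form curves of Lindeberg (2023, 2024), reviewed together with later extensions in Lindeberg (2026). They concern specified families of kernels. We know of no earlier bound on orientation selectivity by the shape of an arbitrary receptive field, nor by the number of inputs when weights and sizes are unrestricted.

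Several of our tools are borrowed. Estimating a level set by smoothing at a scale adapted to it follows Ledoux (2003). Steinerberger (2020) bounded the length of zero sets under a different spectral hypothesis, the absence of low frequencies. Section 5 rests on an inequality of the type introduced by Carlson (1934). The averaging over real projections in Section 6 is modelled on Spijker (1991). The Appendix adapts the heat equation argument of Hummel and Gidas (1984) and Kalai et al. (2010); see Zhang and Zhang (2026) for a related count.

## 3 Measures of orientation selectivity and elongation

### 3.1 Orientation selectivity

A *receptive field* is a non-zero integrable function $T$ on $\mathbb R^2$, which is real-valued except in Section 6. We write
$$\hat T(\xi)=\int T(x)\,e^{-i\xi\cdot x}\,dx,\qquad \xi=(a,b).$$
Following Lindeberg (2023), the orientation selectivity curve records the largest amplitude of the response to a sine wave with inclination angle $\theta$:
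$$r(\theta)=\sup_{\omega\in\mathbb R}\,|\hat T(\omega\cos\theta,\omega\sin\theta)|.$$
Thus $\theta=0$ corresponds to vertical stripes. With $r_{\max}=\max r$, we define
$$\bar r^{\,2}=\frac1\pi\int_0^\pi r(\theta)^2\,d\theta,\qquad S=\frac{r_{\max}^2}{\bar r^{\,2}}\ge1. \tag{1}$$
The equivalent width of the squared curve is then $\pi/S$.

The maximum of $|\hat T|$ is attained at some $\xi_0$. If $\xi_0=0$, then $r$ is constant and $S=1$, in which case all our upper bounds are trivial. Otherwise, we may normalize to $|\xi_0|=1$, since replacing $T(x)$ by $c^2T(cx)$ does not change $r$.

### 3.2 Transformation under stretching

Put $\varrho(t)=r(\arctan t)$. For $\kappa\ge1$, the stretched field $T_\kappa(x)=\kappa^{-1}T(x_1,x_2/\kappa)$ has the transform $\hat T(a,\kappa b)$. It has the same peak response as $T$, and
$$\bar r(T_\kappa)^2=\frac1\pi\int_{\mathbb R}\varrho(t)^2\,\frac{\kappa\,dt}{\kappa^2+t^2}.$$
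Since $\kappa^2\le\kappa^2+t^2\le\kappa^2(1+t^2)$, it follows that
$$\frac{\pi\kappa\,r_{\max}^2}{\int\varrho(t)^2\,dt}\le S(T_\kappa)\le\kappa\,S(T). \tag{2}$$
For Lindeberg's first-order simple cell, $\varrho(t)/r_{\max}=(1+\kappa^2t^2)^{-1/2}$, which gives exactly $S=1+\kappa$.

### 3.3 Total elongation

A *smooth map* is a real, integrable $C^2$ function $F$ on $\mathbb R^2$ that tends to zero at infinity. For $\lambda>0$, let
$$E_\lambda^+=\{F>\lambda\},\qquad E_\lambda^-=\{F<-\lambda\},\qquad E_\lambda=E_\lambda^+\cup E_\lambda^-,$$
and let $A_\lambda=|E_\lambda|$ denote the area. Then
$$F=\int_0^\infty\big(1_{E_\lambda^+}-1_{E_\lambda^-}\big)\,d\lambda,\qquad \|F\|_1=\int_0^\infty A_\lambda\,d\lambda. \tag{3}$$

By Sard's theorem, $\pm\lambda$ are regular values for almost every $\lambda$. We consider only such levels. The set $E_\lambda$ then has finitely many components $\Omega$, the *subregions* at that level, each with a $C^2$ boundary of length $P(\Omega)$. The *total elongation* is
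$$\mathcal E_\lambda=\sum_{\Omega}\frac{P(\Omega)^2}{4\pi|\Omega|}. \tag{4}$$
A disc contributes 1. An ellipse with axis ratio $\kappa$ contributes between $4\kappa/\pi^2$ and $\kappa$. Curved and branched subregions count as elongated too.

The weight carried by the levels with total elongation above $n$ is
$$W_F(n)=\int_{\{\lambda:\ \mathcal E_\lambda>n\}}A_\lambda\,d\lambda. \tag{5}$$

### 3.4 Geometric inequalities

Let $E$ be a union of $k$ subregions from one level, with area $A$, perimeter $P$ and total elongation $\mathcal E$. The classical isoperimetric inequality and the Cauchy–Schwarz inequality give
$$k\le\mathcal E,\qquad P\le\sqrt{4\pi\mathcal EA}. \tag{6}$$

Let $D$ be the open unit disc. For a compact planar set $K$ with $k$ components, the function $\ell\mapsto|K+\ell D|-\pi k\ell^2$ is concave (Fradelizi and Marsiglietti 2014, Remark 1 after Theorem 3.2). For $K=\overline E$, its derivative at zero is $P$. Hence
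$$|E+\ell D|\le A+\ell P+\pi k\ell^2\le\big(\sqrt A+\ell\sqrt{\pi\mathcal E}\,\big)^2. \tag{7}$$

Finally, the standard estimate $\|1_E(\cdot+z)-1_E\|_1\le|z|P$ implies
$$|\{x\in E:\ x+z\notin E\}|\le\tfrac12|z|P. \tag{8}$$

## 4 Orientation selectivity analysis for arbitrary linear receptive fields

Let $T$ be any receptive field and $F$ any smooth map, and put $\varepsilon=\|T-F\|_1$. The responses below refer to $T$, and the contours refer to $F$.

**Step I: Smoothing.** Let $\phi_\ell$ be the uniform probability density on $\ell D$. Its transform is rotationally symmetric, and $|\hat T|\le r(\theta)$ on each ray. Plancherel's theorem in polar coordinates therefore gives
$$\|\phi_\ell*T\|_2\le\bar r\,\|\phi_\ell\|_2=\frac{\bar r}{\sqrt\pi\,\ell}\qquad\text{for every }\ell>0. \tag{9}$$
This is where we use that the frequency is optimized for each orientation.

**Step II: A bound for each level.** We claim that
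$$\lambda A_\lambda\le14\sqrt{\mathcal E_\lambda}\;\bar r+2\varepsilon. \tag{10}$$

Assume $A_\lambda>0$ and drop the index $\lambda$. Remove from each polarity the points close to the other one, by setting $G^\pm=E^\pm\setminus(E^\mp+\ell D)$. By (7),
$$|G^+|\ge A^+-\ell P^--\pi k^-\ell^2.$$
For $x\in G^+$ and $|z|<\ell$, we have $F(x+z)\ge-\lambda$, and even $F(x+z)>\lambda$ if $x+z\in E^+$. Integrate over $x$ and average over $z$. By (8), and since the mean of $|z|$ is $2\ell/3$,
$$\int_{G^+}\phi_\ell*F\ge\lambda|G^+|-\tfrac23\lambda\ell P^+.$$
Adding the corresponding inequality for the other polarity, and then using (9), we get
$$\lambda\Big(A-\tfrac53\ell P-\pi k\ell^2\Big)\le\int_E|\phi_\ell*F|\le\frac{\sqrt A\;\bar r}{\sqrt\pi\,\ell}+\varepsilon.$$

Choose $\ell=\frac17\sqrt{A/(\pi\mathcal E)}$. By (6), $\ell P\le2A/7$ and $\pi k\ell^2\le A/49$. The left side is then at least $\frac{74}{147}\lambda A\geq\frac12\lambda A$, and the right side equals $7\sqrt{\mathcal E}\,\bar r+\varepsilon$. This proves (10).

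One cannot simply integrate (10) over the levels, because $\int d\lambda/\lambda$ diverges at both ends. We treat the high levels together, and use the oscillation of the stimulus for the low ones.

**Step III: Splitting the preferred stimulus.** Fix $n\ge1$. Rescale $T$ and $F$ together so that $|\xi_0|=1$, which changes neither $\varepsilon$ nor $W_F(n)$. Put $w(x)=e^{-i\xi_0\cdot x}$.

Call a level *plain* if $\mathcal E_\lambda\le n$. Let $V$ be the union of the sets $E_\lambda$ over the plain levels with $A_\lambda\le81\pi n$. From now on, let $\ell=3/4$ and $U=V+\ell D$. The sets in the union are nested, so (7) gives
$$|U|\le\pi n\,(9+\tfrac34)^2. \tag{11}$$

We have $\phi_\ell*w=\gamma w$, where
$$\gamma=\int\phi_\ell(z)\cos(\xi_0\cdot z)\,dz\ge1-\frac{\ell^2}8=\frac{119}{128}.$$
Hence $w=w_1+w_2$, with
$$w_1=\gamma^{-1}\phi_\ell*(1_Uw),\qquad w_2=\gamma^{-1}\phi_\ell*(1_{U^c}w).$$
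These parts satisfy
$$\|w_1\|_1\le|U|/\gamma,\qquad w_2=0\ \text{on }V,\qquad|w_2|\le1. \tag{12}$$
For the last property, note that $w_1(x)/w(x)$ and $w_2(x)/w(x)$ are integrals of $e^{i\xi_0\cdot z}$, $|z|<3/4$, with non-negative weights. Both lie in the sector $|\arg|\le\pi/4$, so neither is longer than their sum, which is 1.

By (9) and (11), the response to the first part obeys
$$\Big|\int Tw_1\Big|=\frac1\gamma\Big|\int_U(\phi_\ell*T)\,w\Big|\le\frac{13}\gamma\sqrt n\;\bar r\le14\sqrt n\;\bar r. \tag{13}$$

**Step IV: The response to the second part.** By (3) and (12),
$$\Big|\int Tw_2\Big|\le\varepsilon+\int_0^\infty|I_\lambda|\,d\lambda,\qquad I_\lambda=\int_{E_\lambda^+}w_2-\int_{E_\lambda^-}w_2.$$
Since $|I_\lambda|\le A_\lambda$, the levels that are not plain contribute at most $W_F(n)$. The plain levels with $A_\lambda\le81\pi n$ contribute nothing, because $E_\lambda\subset V$.

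For the remaining levels, (10) gives $\lambda A_\lambda\le M$, where $M=14\sqrt n\,\bar r+2\varepsilon$. These levels therefore lie below $M/(81\pi n)$. The divergence theorem gives $|\int_\Omega w|\le P(\Omega)$. Writing $w_2=w-w_1$ and using (6) and (12), we obtain
$$|I_\lambda|\le\sqrt{4\pi nM/\lambda}+|U|/\gamma.$$
The integral of the right side over $0<\lambda<M/(81\pi n)$ is at most
$$M\Big(\frac49+\frac{128}{119}\Big(\frac{13}{12}\Big)^2\Big)\le\frac74M.$$
Together with (13), this gives
$$r_{\max}=\Big|\int Tw\Big|\le38.5\sqrt n\;\bar r+W_F(n)+4.5\,\varepsilon.$$

**Summary of main result (Theorem 1).** *For every real integrable receptive field $T$, every smooth map $F$ and every $n\ge1$,*
$$r_{\max}\le40\sqrt n\;\bar r+W_F(n)+5\,\|T-F\|_1. \tag{14}$$
*In particular, if $T$ is itself a smooth map, then*
$$S\le1600\,\sup_\lambda\mathcal E_\lambda. \tag{15}$$

For example, a smooth field with at most $N$ subregions at each level, each contributing at most $\kappa$ to (4), has $S\le1600N\kappa$.

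The form (14) shows that the elongation demanded by sharp tuning cannot reside in faint tails or in small irregularities of the contours. Taking $F=T$ gives
$$W_T(n)\ge\big(1-40\sqrt{n/S}\,\big)\,r_{\max}.$$
When $n$ is a small fraction of $S$, the levels with total elongation above $n$ thus carry nearly enough weight to account for the whole peak response. Furthermore, *every* smooth map $F$ with $\|T-F\|_1\le r_{\max}/10$ satisfies $\sup_\lambda\mathcal E_\lambda\ge S/6400$.

## 5 Orientation selectivity analysis for side-by-side subregions

### 5.1 Modelling scenario

We call a real receptive field *striped* if $r(0)=r_{\max}$ and if, for almost every $\lambda>0$, the set $E_\lambda=\{|T|>\lambda\}$ is, up to a null set, a finite union of open convex subregions $\Omega$ such that:

- $T$ has constant sign on each subregion,
- no vertical line meets two subregions, and
- each subregion projects onto a centred interval $|x_2|<L(\Omega)/2$ on the vertical axis.

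No smoothness is required. The affine Gaussian derivative fields and the even and odd Gabor fields in Lindeberg (2023) are striped, since they are products of a Gaussian in $x_2$ and a profile in $x_1$ with log-concave lobes.

The aspect ratio of a subregion is its length divided by its mean width, that is, $L(\Omega)^2/|\Omega|$. Let $|x_1|\le d_\lambda/2$ be the narrowest centred strip that contains all the subregions at level $\lambda$. Define
$$\alpha=\frac1{\|T\|_1}\int_0^\infty\sum_\Omega L(\Omega)^2\,d\lambda,\qquad\beta=\frac{\|T\|_1}{\int_0^\infty d_\lambda^2\,d\lambda},\qquad\eta=\frac{r_{\max}}{\|T\|_1}. \tag{16}$$

Here $\alpha$ is the mean aspect ratio of the subregions, weighted by area. The number $\beta$ is the corresponding harmonic mean of $A_\lambda/d_\lambda^2$, the aspect ratio of the whole field. The *efficiency* $\eta\le1$ compares the best sine wave with the best of all images of the same maximal contrast.

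### 5.2 Derivation of the bounds

**Step I: Reduction to one variable.** Put $q=\alpha/\eta$, which we may assume to be finite, and normalize to $\xi_0=(1,0)$. Let
$$h(y)=\int T(x_1,y)\,e^{-ix_1}\,dx_1.$$
Then $|\int h|=r_{\max}$ and $|\hat h(t)|=|\hat T(1,t)|\le\varrho(t)$.

A horizontal line meets each subregion in an interval, over which the integral of $e^{-ix_1}$ has modulus at most 2. The decomposition (3) therefore gives
$$\int|y|\,|h(y)|\,dy\le\int_0^\infty\sum_\Omega\frac{L(\Omega)^2}2\,d\lambda=\frac q2\,r_{\max}. \tag{17}$$
Moreover, $\int|\hat h(t)|^2(1+t^2)^{-1}dt\le\pi\bar r^{\,2}$. For real $\chi$ with $\chi,\chi'\in L^2$, Parseval's formula and the Cauchy–Schwarz inequality then give
$$\Big|\int h\chi\Big|^2\le\frac{\bar r^{\,2}}2\int(\chi^2+\chi'^2). \tag{18}$$

**Step II: The upper bound.** For $p\ge1$, take
$$\chi(y)=\begin{cases}1-|y|/p,&|y|\le p-1,\\ e^{\,p-1-|y|}/p,&|y|>p-1.\end{cases}$$
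Then $0\le1-\chi(y)\le|y|/p$ and $\frac12\int(\chi^2+\chi'^2)=(p^3+3p-1)/(3p^2)$. Splitting $h=h\chi+h(1-\chi)$ and using (17) and (18), we get
$$r_{\max}\Big(1-\frac q{2p}\Big)\le\bar r\,\sqrt{\frac{p^3+3p-1}{3p^2}}.$$
The choice $p=1+\frac32q$ yields
$$S\le\frac{1+3q+\frac94q^2+\frac98q^3}{(1+q)^2}\le1+\frac98q,$$
because $(1+q)^2(1+\frac98q)=1+\frac{25}8q+\frac{13}4q^2+\frac98q^3$.

**Step III: The lower bound.** Assume that $r(\pi/2)=0$, so that $\hat T(0,b)=0$ for all $b$. Then
$$\hat T(a,b)=\int T(x)\,(e^{-iax_1}-1)\,e^{-ibx_2}\,dx.$$
At each level, a vertical line meets at most one subregion, and the integral of $e^{-ibx_2}$ over the intersection has modulus at most $2/|b|$. Hence
$$|\hat T(a,b)|\le\frac{2|a|}{|b|}\int_0^\infty\!\int_{-d_\lambda/2}^{d_\lambda/2}|x_1|\,dx_1\,d\lambda=\frac{|a|}{|b|}\,\frac{r_{\max}}{2\eta\beta},$$
where we may assume $\beta>0$. Thus $\varrho(t)/r_{\max}\le\min(1,1/(2\eta\beta|t|))$. The square of this majorant has the integral $2/(\eta\beta)$, and we apply (2) with $\kappa=1$.

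**Summary of main result (Theorem 2).** *Every striped receptive field satisfies*
$$S\le1+\frac98\,\frac\alpha\eta. \tag{19}$$
*If it does not respond to the orthogonal orientation, then also*
$$S\ge\frac\pi2\,\eta\,\beta. \tag{20}$$

### 5.3 Interpretation

For the first-order affine Gaussian derivative, direct computation gives $\eta=\sqrt{\pi/(2e)}\approx0.76$ and $\alpha/\eta=8\kappa/\pi$. The bound (19) is then $1+9\kappa/\pi$, within a factor of 3 of the exact value $1+\kappa$.

For a Gabor field with carrier frequency $\nu$ and several lobes, the subregions have widths of order $1/\nu$ and lengths of order $\sigma_2=\kappa\sigma_1$. The additional degree of freedom $\sigma_1\nu$ found by Lindeberg thus also elongates the subregions.

The efficiency can itself be bounded geometrically. Suppose that $f(x_1)=\int T\,dx_2$ consists of $N$ lobes of constant sign, on each of which $|f|$ is log-concave. Then
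$$\eta\ge\frac1{2eN}. \tag{21}$$
Indeed, $\|f\|_1=\|T\|_1$ for a striped field, so some lobe has mass $m\ge\|T\|_1/N$. Let $f_0$ be its height, and let $l(s)$ be the length of the interval on which it exceeds $f_0e^{-s}$. Since $l$ is concave, Jensen's inequality gives $m=f_0\int_0^\infty e^{-s}l(s)\,ds\le f_0\,l(1)$. The Fourier transform of a symmetric triangle of height 1 has $L^1$ norm $2\pi$. Testing $f$ against the triangle on the interval of length $l(1)$ therefore gives $r_{\max}\ge f_0\,l(1)/(2e)$, which proves (21).

## 6 Orientation selectivity analysis for pools of Gaussian inputs

### 6.1 Modelling scenario

Let $g(x;\Sigma)$ be the Gaussian density with covariance $\Sigma$, and let $\kappa^2$ be the ratio between the largest and the smallest eigenvalue of $\Sigma$. Consider a finite sum
$$T(x)=\sum_jQ_j(\partial_{x_1},\partial_{x_2})\,g(x-z_j;\,s_j\Sigma), \tag{22}$$
with arbitrary positions $z_j$, arbitrary sizes $s_j>0$ and complex polynomials $Q_j$ of degree $m_j$. We define its *input count* as
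$$N=\sum_j\big(1+\lceil m_j/2\rceil\big).$$
A weighted Gaussian counts as one input. A difference of Gaussians counts as two, and so does a Laplacian of a Gaussian.

### 6.2 Derivation of the bound

By (2), it suffices to treat $\Sigma=I$. The idea is to read $\hat T$ along an oblique line. This turns a field with sharp orientation tuning into a narrow-band signal, which has to oscillate many times.

**Step I: An inequality for signals with few oscillations.** Let $f$ be a real, integrable $C^1$ function on $\mathbb R$ that vanishes at infinity, and suppose that $f'$ has at most $n$ sign changes. We claim that, for all $b>0$ and $\vartheta$,
$$\int f(u)\cos(bu-\vartheta)\,du\le\sqrt{\frac{\pi n}{2b}}\;\|f\|_2. \tag{23}$$

The sets $\{f>\lambda\}$ and $\{f<-\lambda\}$ together consist of at most $n$ intervals, since $f'$ changes sign within each of them. With $c(u)=\cos(bu-\vartheta)$ and $\tau>0$, we have
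$$2\int fc-\tau\int f^2=2\int_0^\infty\sum_\pm\int_{\{\pm f>\lambda\}}(\pm c-\tau\lambda)\,du\,d\lambda.$$
A whole period makes a negative contribution to the inner integral. Each interval therefore contributes at most $b^{-1}\int_{-\pi/2}^{\pi/2}(\cos y-\tau\lambda)_+\,dy$. Integration over $\lambda$ gives
$$2\int fc\le\tau\|f\|_2^2+\frac{\pi n}{2b\tau},$$
and minimizing over $\tau$ proves (23).

**Step II: Complex signals.** Let $H$ be complex-valued, and suppose that every projection $f_\vartheta=\operatorname{Re}(e^{-i\vartheta}H)$ satisfies the hypotheses of Step I. After multiplying by a phase, we may assume that $\hat H(b)\ge0$.

The mean of $f_\vartheta(u)\cos(bu-\vartheta)$ over $\vartheta$ is $\frac12\operatorname{Re}(H(u)e^{-ibu})$, and the mean of $f_\vartheta^2$ is $\frac12|H|^2$. Averaging (23) and applying the Cauchy–Schwarz inequality gives
$$|\hat H(b)|^2\le\frac{\pi n}b\,\|H\|_2^2. \tag{24}$$

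**Step III: The oblique line.** Choose orthonormal coordinates $(u,v)$ in which $\xi_0=(b,b)$ with $b>0$, and put
$$h(u)=\int T(u,v)\,e^{-ibv}\,dv,\qquad H(u)=\int_0^\infty e^{-by}\,h(u-y)\,dy.$$
Then $\hat H(a)=\hat T(a,b)/(b+ia)$.

A rotationally symmetric Gaussian is separable in every orthonormal frame. Hence $h$ is a sum of one-dimensional Gaussians with real centres, acted on by differential operators of orders at most $m_j$. By the Appendix, $\operatorname{Re}(e^{-i\vartheta}h')$ has at most $n=2N-1$ sign changes.

The same holds for $f_\vartheta'=\operatorname{Re}(e^{-i\vartheta}H')$. This follows from the mean value theorem, since $(e^{bu}H')'=e^{bu}h'$ and $e^{bu}H'\to0$ as $u\to-\infty$. We may therefore apply (24), which by Plancherel's theorem becomes
$$|\hat T(b,b)|^2\le(2N-1)\int_{\mathbb R}|\hat T(a,b)|^2\,\frac{b\,da}{a^2+b^2}. \tag{25}$$
The measure on the right is the angle $d\theta$ seen from the origin. The integral is thus at most $\pi\bar r^{\,2}$.

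Since the line does not depend on the weights, (25) can also be summed over several fields, with $\xi_0$ chosen at the peak of their summed energy.

**Summary of main result (Theorem 3).** *Every receptive field of the form (22), with input count $N$ and a common shape of axis ratio $\kappa$, satisfies*
$$S\le\pi\kappa\,(2N-1). \tag{26}$$
*The same bound holds for an energy model of a complex cell, with*
$$r(\theta)^2=\sup_\omega\sum_k|\hat T_k(\omega\cos\theta,\omega\sin\theta)|^2,$$
*for any finite number of subunits $T_k$ of the form (22) with the same $\Sigma$ and input counts at most $N$.*

## 7 Receptive fields that attain the bounds

### 7.1 Two parallel rows of inputs

Let $\psi$ be either a rotationally symmetric Gaussian, or a smooth radial bump that decreases strictly for $|x|<1/2$ and vanishes elsewhere. Consider an ON row and an OFF row,
$$T(x)=\sum_{j=1}^N\big[\psi(x_1-1,x_2-y_j)-\psi(x_1+1,x_2-y_j)\big],\qquad y_j=j+\frac{j^2}{2N}.$$
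The uneven spacing suppresses the side peaks that a periodic row would produce. We have
$$|\hat T(a,b)|=2\,|\sin a|\,|\hat\psi(a,b)|\,|G(b)|,\qquad G(b)=\sum_je^{-iby_j}.$$
Setting $b=0$ gives $r_{\max}\ge cN$. Here and below, $c$ and $C$ are positive constants that depend only on $\psi$.

We use two classical estimates for $\sum_{j\le N}e^{2\pi i\,p(j)}$ (Graham and Kolesnik 1991, Theorems 2.1 and 2.2). The sum is $O(1/\delta)$ if $p'$ is monotone and stays at distance at least $\delta$ from the integers. It is $O(N\sqrt\delta+1/\sqrt\delta)$ if $|p''|=\delta$. Applying the first for $|b|\le1$ and the second for $|b|>1$ gives
$$|G(b)|\le C\big(\min(N,1/|b|)+\sqrt{N|b|}\,\big).$$

On the ray $b=at$, we have $|\sin a|\le|a|=|\xi|/\sqrt{1+t^2}$. Since $|\xi|^{3/2}|\hat\psi(\xi)|$ is bounded,
$$\varrho(t)\le C\min(N,1/|t|)+C\sqrt{N/(1+t^2)}.$$
Thus $\int\varrho^2\le CN$, and (2) gives $S(T_\kappa)\ge cN\kappa$.

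### 7.2 Derivatives at a single point

The function $|\xi|^{2N-2}\sum_{|k|<N}e^{2ik\theta}$, where $\theta$ is the polar angle of $\xi$, is a real homogeneous polynomial of degree $m=2N-2$. Multiplied by $e^{-|\xi|^2/2}$, it is the transform of a field (22) with $\kappa=1$ and input count $N$. Its curve is proportional to $|\sum_{|k|<N}e^{2ik\theta}|$, so $S=2N-1=m+1$.

The pure directional derivative of the same order has only $S=4^m/\binom{2m}m\sim\sqrt{\pi m}$.

### 7.3 Stripes with a triangular length profile

Let $\Lambda(y)=(1-|y|)_+$, let $J$ be a positive integer, and consider
$$T(x)=f(x_1)\,\Lambda(x_2/L),\qquad f(x_1)=\operatorname{sign}(\sin x_1)\,1_{|x_1|<\pi J}.$$
This field is striped. Summing a geometric series gives
$$|\hat f(a)|=\frac{2\,|\sin(\pi a/2)|}{|a|}\,\frac{|\sin(\pi Ja)|}{|\cos(\pi a/2)|},$$
so $\|\hat f\|_\infty\ge|\hat f(1)|=4J$. At level $\lambda<1$, there are $2J$ rectangles of length $2L(1-\lambda)$. Hence
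$$\frac\alpha\eta\le\frac{8JL^2/3}{4JL}=\frac{2L}3.$$

The normalized curve is $\varrho(t)/r_{\max}=\varrho_J(Lt)$, where
$$\varrho_J(\tau)=\sup_a\frac{|\hat f(a)|}{\|\hat f\|_\infty}\,\hat\Lambda(a\tau),\qquad\hat\Lambda(\tau)=\frac{\sin^2(\tau/2)}{(\tau/2)^2}.$$
As $J\to\infty$, the ratio $|\hat f|/\|\hat f\|_\infty$ tends to zero uniformly at any fixed distance from the odd integers. For odd $k$, we have $\hat\Lambda(k\tau)\le\hat\Lambda(\tau)$. It follows that $\limsup_J\varrho_J(\tau)\le\hat\Lambda(\tau)$.

The same ratio is at most $\min(1,4|a|)$, which gives the square integrable majorant $\varrho_J(\tau)\le\min(1,8/|\tau|)$. By Fatou's lemma,
$$\limsup_J\int\varrho_J^2\le\int\hat\Lambda^2=\frac{4\pi}3.$$
Now (2) gives $S\ge(\frac34-o(1))L$, uniformly in $L$. Together with (19), this shows that $(S-1)\eta/\alpha\to9/8$ as $J,L\to\infty$.

**Summary of main result (Theorem 4).** *There is an absolute constant $c>0$ such that, for all $N\ge1$ and $\kappa\ge1$, a selectivity $S\ge cN\kappa$ is attained both by a smooth field with $\sup_\lambda\mathcal E_\lambda\le2N\kappa$ and by two parallel rows of $N$ Gaussians of axis ratio $\kappa$. For $\kappa=1$, the bound (26) is attained within the factor $\pi$ for every $N$. The constant $9/8$ in (19) cannot be lowered.*

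## 8 Relations to the resultant of the orientation selectivity curve

Experimental studies often report the resultant
$$R=\frac{\int_0^\pi r(\theta)\,e^{2i\theta}\,d\theta}{\int_0^\pi r(\theta)\,d\theta}$$
or the circular variance $1-|R|$. Let $\mu$ be the mean of $r/r_{\max}$, so that $1/S\le\mu\le1$. Among the functions with values in $[0,1]$ and mean $\mu$, the correlation with $\cos2(\theta-\theta_0)$ is largest for the indicator of $|\theta-\theta_0|\le\pi\mu/2$. Hence
$$|R|\le\frac{\sin\pi\mu}{\pi\mu}\le\frac{\sin(\pi/S)}{\pi/S}. \tag{27}$$

The right side increases with $S$, so each of our upper bounds can be inserted into it. For example, $|R|\ge0.9$ implies $S>3.9$. A striped field with this resultant and with $\eta\ge0.75$ must then have $\alpha>1.9$, whatever its profile.

## 9 Summary and discussion

We have shown that the link between orientation selectivity and elongation extends beyond the Gaussian derivative and Gabor models, provided that elongation is measured on the subregions. Table 1 collects the upper bounds.

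| Receptive field | Upper bound on $S$ | Sharpness |
|---|---|---|
| Any smooth map | $1600\sup_\lambda\mathcal E_\lambda$ | optimal order |
| Striped | $1+\frac98\,\alpha/\eta$ | optimal constant $9/8$ |
| $N$ Gaussian inputs of a common shape | $\pi\kappa(2N-1)$ | optimal order, within $\pi$ for $\kappa=1$ |

*Table 1. Upper bounds on the frequency-optimized selectivity of the linear response.*

Concerning the inference in Lindeberg (2024), consider a population of striped cells that do not respond to the orthogonal orientation, with $\eta$ bounded from below and $\alpha/\beta$ bounded from above. Both of these quantities are unchanged by stretching along the stripes. By Theorem 2, $S$ and $1+\alpha$ agree within fixed factors throughout the population. A sufficiently wide variability in selectivity therefore implies a variability in elongation, and conversely, even if no two cells share the same profile.

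Some restriction on the layout is needed for this conclusion. Section 7.1 shows that many round subregions can replace a few long ones. In the other direction, every non-negative field has $S=1$, however elongated it is.

Concerning the feed-forward model, Theorem 3 shows that a selectivity $S$ requires more than $S/(4\pi)$ rotationally symmetric difference-of-Gaussians inputs, however their weights, sizes and positions are chosen. The row construction of Section 7.1 applies unchanged when $\psi$ is such an input. The arrangement of Hubel and Wiesel is in this sense optimal up to a constant factor.

The results have three main limitations. First, they concern the linear response under frequency-optimized probing, and they do not cover sharpening by thresholds or recurrence, or curves recorded at a fixed frequency. Second, the constant in Theorem 1 is too large for numerical use on cortical data, for which Theorem 2 is the suitable tool. Third, Theorem 3 requires a common shape of the inputs. We have not determined whether a bound of order $\sum_j\kappa_j$ holds for sums of affine Gaussians with different axis ratios $\kappa_j$ and different orientations.

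## Appendix: Sign changes of sums of Gaussian derivatives

Let $g(u;s)$ be the one-dimensional Gaussian density with variance $s$, and let
$$f(u)=\sum_{j=1}^Jq_j(\partial_u)\,g(u-u_j;s_j),$$
where $q_j$ is a real polynomial of degree at most $2N_j-1$. We show that $f$ has at most $2\sum_jN_j-1$ sign changes. In Section 6, the degrees are at most $m_j+1$, so we can take $N_j=1+\lceil m_j/2\rceil$.

A finite signed measure has at most $n$ sign changes if $\mathbb R$ can be divided into $n+1$ intervals, possibly single points, on each of which the measure has one sign. Convolution with a Gaussian does not increase this number (Karlin 1968, Chapter 5). For continuous functions, an upper bound on the number of sign changes is preserved under pointwise limits. By perturbation, we may thus assume that $s_1>\dots>s_J$.

For $0\le\tau<s_j$, put
$$f_j(u;\tau)=\sum_{i\le j}q_i(\partial_u)\,g(u-u_i;s_i-\tau).$$
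We prove by induction that $f_j(\cdot;\tau)$ has at most $2\sum_{i\le j}N_i-1$ sign changes. With $B=f_{j-1}(\cdot;s_j)$, and $B=0$ for $j=1$,
$$f_j(\cdot;\tau)=g(\cdot;s_j-\tau)*\big(B+q_j(\partial_u)\delta_{u_j}\big).$$

Replace $q_j(\partial_u)\delta_{u_j}$ by a finite difference approximation with atoms at the $2N_j$ points $u_j+\epsilon,\dots,u_j+2N_j\epsilon$, and set $B$ to zero between the first and the last of these points. For $j=1$, the resulting measure has at most $2N_1-1$ sign changes.

For $j>1$ and small $\epsilon$, the atoms lie inside an interval on which $B$ has one sign. At most $N_j$ runs of consecutive atoms have the opposite sign, and each run adds at most two sign changes. Convolving with $g(\cdot;s_j-\tau)$ and letting $\epsilon\to0$ completes the induction. The case $j=J$, $\tau=0$ is the claim.
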